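# Unbiased rounding of $k$-terminal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplex relaxation of the minimum $k$-terminal cut problem assigns to each node a probability distribution on the terminals. Let $\rho_k$ be the least number such that every fractional solution can be rounded with no loss on the edges at terminals and a loss of a factor $\rho_k$ on the other edges. It is also the best constant for coupling all distributions on $k$ points. The best bounds known for $k\ge5$ were $2-2/k\le\rho_k\le2$. We prove that neither is tight, and that $\rho_k=2-2^{-\Theta(k)}$. More precisely, for $k\ge3$,
$$2-\frac{2}{F_k+F_{k-2}}\ \le\ \rho_k\ \le\ 2-3^{-k},$$
where $F_k$ is the $k$th Fibonacci number. We also study solutions with common denominator $q$. For large $k$ with $\ln q\le k\le q$, the best factor for these is $2-\exp(-\Theta(\sqrt{\ln q\,\ln k}))$.

## 1 Introduction

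Let $G=(V,E)$ be an undirected graph with edge weights $c_e\ge0$ and terminals $t_1,\dots,t_k$. A *$k$-cut* is a set of edges whose deletion leaves the terminals in different components. Write $\mathrm{OPT}$ for the least weight of a $k$-cut.

Let $\triangle_k$ be the convex hull of the unit vectors $e_1,\dots,e_k$, and put $d(x,y)=\frac12\|x-y\|_1$. An *embedding* is a map $v\mapsto x^v$ from $V$ to $\triangle_k$ that sends each $t_i$ to $e_i$. The relaxation of Călinescu, Karloff and Rabani [6] minimizes
$$\sum_{uv\in E}c_{uv}\,d(x^u,x^v)=T(x)+I(x)$$
over all embeddings. Here $T(x)$ is the contribution of the edges incident with terminals, and $I(x)$ is that of the other edges, which we call *inner*.

For $k=3$, Cheung, Cunningham and Tang [9] and Karger et al. [11] proved that the integrality ratio is $\frac{12}{11}$. The first of these papers also finds the exact ratio for embeddings with each given denominator, and it asks why larger values of $k$ are harder. No exact value is known for $k>3$. The limit for large $k$ lies between $1.2325$ [7] and $1.2787$ [4].

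This paper concerns the case in which the whole loss is charged to the inner edges. Define $\rho_k$ to be the least $\rho$ such that
$$\mathrm{OPT}\le T(x)+\rho\,I(x)\tag{1}$$
for every instance with $k$ terminals and every embedding $x$. Define $\rho_k(q)$ in the same way, using only embeddings for which $qx$ is integral. By continuity, $\rho_k=\sup_q\rho_k(q)$.

This constant has two other interpretations. Up to an additive constant, edges to the terminals can express arbitrary real costs for assigning nodes to terminals. So $\rho_k$ is the best guarantee of the relaxation for uniform metric labeling, or the Potts model, that is unaffected by adding constants to the assignment costs. It is also the least $\rho$ for which one can draw a sample from every distribution on $k$ points, using shared randomness, so that the samples from $x$ and $y$ differ with probability at most $\rho\,d(x,y)$. This is the problem of *correlated sampling*.

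Kleinberg and Tardos [12] proved that $2-2/k\le\rho_k\le2$. Bavarian et al. [3] and Angel and Spinka [2] studied the optimality of this kind of coupling; their matching lower bounds at small distances require the number of points to grow. For fixed $k$, the best bounds we know of are those of Li and Anantharam [14, Theorem 3]:
$$2-\frac2k\le\rho_k\le\min\Big\{2,\frac{k+1}3\Big\}.$$
In particular $\rho_2=1$ and $\rho_3=\frac43$, which suggests that $\rho_k=2-2/k$.

We show that in fact $2-\rho_k$ is positive and exponentially small. We give a rounding algorithm with factor $2-3^{-k}$, and we prove that no rounding has a factor below $2-O(0.619^k)$. For example, $\rho_4\ge\frac{14}9$, $\rho_5\ge\frac{12}7$ and $\rho_{10}>1.97$.

Following [9], we also ask how the answer depends on the denominator. The bad embeddings have coordinates of many different orders of magnitude, and we show that very large denominators cannot be avoided. In two ranges of $k$ and $q$ we determine $\ln(2-\rho_k(q))$ up to a constant factor. These results do not determine the ordinary integrality ratio for $k>3$.

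## 2 Roundings and linear programming

We call the elements of $[k]=\{1,\dots,k\}$ *labels*. Let $\triangle_k(q)$ consist of the points $x\in\triangle_k$ with $qx$ integral. Two such points are *adjacent* if their distance is $1/q$.

A *rounding* of a subset of $\triangle_k$ is a family of random labels $L(x)$, one for each of its points, on a common probability space. All our roundings are *unbiased*, which means that $\Pr[L(x)=i]=x_i$. Put
$$P(x,y)=\Pr[L(x)\ne L(y)].$$
This function satisfies the triangle inequality. The rounding has *stretch* at most $\rho$ if $P\le\rho\,d$. On $\triangle_k(q)$ it is enough to check adjacent pairs. Hence the least stretch on $\triangle_k(q)$ is the value of the following problem, in which $f$ ranges over all maps $\triangle_k(q)\to[k]$.

$$(R_{k,q})\qquad\begin{array}{lll}\text{minimize}&\rho\\ \text{subject to}&\sum_{f:f(x)=i}z_f=x_i,&x\in\triangle_k(q),\ i\in[k]\\&\sum_{f:f(x)\ne f(y)}z_f\le\rho/q,&x,y\text{ adjacent}\\&z\ge0.\end{array}$$

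**Proposition 1** *The value of $(R_{k,q})$ is $\rho_k(q)$. The least stretch of a rounding of $\triangle_k$ is $\rho_k$.*

**Proof.** Given a rounding of stretch $\rho$, assign each node $v$ to the terminal with label $L(x^v)$. An edge $vt_i$ is cut with probability $1-x^v_i=d(x^v,e_i)$. Taking expectations gives (1).

Conversely, let $\rho^*$ be the value of $(R_{k,q})$. An optimal dual solution consists of real numbers $a_{x,i}$ and weights $c_{xy}\ge0$ on adjacent pairs, with
$$\sum c_{xy}=q,\qquad \sum_{x,i}a_{x,i}x_i=\rho^*,\qquad \sum_xa_{x,f(x)}\le\sum_{f(x)\ne f(y)}c_{xy}\quad\text{for all }f.$$
Take the grid points as non-terminal nodes, with the weights $c$. Join each $x$ to a terminal $t_i$ by an edge of weight $M+a_{x,i}$, where $M$ makes these weights non-negative. For a constant $C$, the cut given by $f$ has weight
$$C-\sum_xa_{x,f(x)}+\sum_{f(x)\ne f(y)}c_{xy}\ \ge\ C.$$
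The identity embedding has $T=C-\rho^*$ and $I=1$. Thus $\rho_k(q)\ge\rho^*$.

Finally, take optimal roundings of the grids $\triangle_k(n!)$. A subsequence of their joint laws converges to a rounding of all rational points, with stretch at most $\rho_k$. It extends to $\triangle_k$ by completeness of $L^1$. $\square$

Write $\delta_k=2-\rho_k$ and $\delta_k(q)=2-\rho_k(q)$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Our main results are the following.

**Theorem 2** *For every $k\ge3$,*
$$3^{-k}\ \le\ \delta_k\ \le\ \min\Big\{\Big(\frac23\Big)^{k-2},\ \frac2{F_k+F_{k-2}}\Big\}.$$

**Theorem 3** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $k$.*

*(a) If $q\ge2^{k^2}$, then $ck\le-\ln\delta_k(q)\le Ck$.*

*(b) If $\ln q\le k\le q$, then $c\sqrt{\ln q\,\ln k}\le-\ln\delta_k(q)\le C\sqrt{\ln q\,\ln k}$.*

The roundings are constructed in Sections 3 and 4. The limits on all roundings are proved in Sections 5 and 6.

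## 3 A rounding algorithm

We use exponential clocks, as in [5, 10]. Give each member $c$ of a finite set an independent exponential variable $Z_c$ of mean one. For weights $a_c\ge0$ with sum $A>0$, the *winner* is the member that minimizes $Z_c/a_c$. It is $c$ with probability $a_c/A$.

If only $a_c$ is increased, the winner can change only to $c$. The probability of a change is then the increase in $a_c/A$. Now let all the weights vary differentiably, and change them one at a time. The probability that the winner changes grows at rate at most
$$\sum_c\frac{|a_c'|}{A}\Big(1-\frac{a_c}A\Big).\tag{2}$$

With the weights $x$ this gives stretch 2, and the worst case is a transfer between two small coordinates. To save on such transfers, we let small coordinates pool part of their weight.

Define
$$h(p)=\max\{1-2p,0\}^{3/2},\qquad\gamma_l=2\cdot3^{-l}.$$
Let $S\subseteq[k]$ with $|S|\ge2$, and write $x(S)=\sum_{c\in S}x_c$. If $x(S)=0$, put $\theta_S=0$. Otherwise put
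$$\theta_S=\gamma_{k-|S|+1}\,h(p_S),\qquad p_S=\frac{x(S)}{x(S)+\min_{c\notin S}x_c},$$
with the convention $p_{[k]}=0$. If $\theta_S>0$, then $x(S)$ is smaller than every coordinate outside $S$. So there is at most one such set of each size, and $\sum_S\theta_S<1$.

**Algorithm POOL**

1. Choose an *outer* clock for each label and for each set $S$ with $|S|\ge2$. Independently, choose an *inner* clock for each label.
2. Given $x$, find the outer winner, where a set $S$ has weight $\theta_Sx(S)$ and a label $c$ has weight $x_c(1-\sum_{S\ni c}\theta_S)$.
3. If the winner is a label, return it. If it is a set $S$, return the inner winner for the weights $(x_c)_{c\in S}$.

Clocks can be generated when first needed. So rounding $n$ points takes $O(nk)$ clocks and polynomially many operations on real numbers.

**Theorem 4** *For $k\ge2$, Algorithm POOL is an unbiased rounding of $\triangle_k$ with stretch at most $2-3^{-k}$.*

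**Proof.** The outer weights sum to one, and a set $S\ni c$ contributes $\theta_Sx_c$ to the probability of $c$. Thus the rounding is unbiased. The outer weights are continuous in $x$, and so $P$ is continuous.

Any $x,y$ are joined by a path of length $d(x,y)$ whose segments have directions of the form $e_i-e_j$. After an arbitrarily small perturbation, all but finitely many points of this path have distinct positive coordinates. It therefore suffices to bound the rate at which the label changes at a point with $x_1>\dots>x_k>0$, in a direction $\pm(e_i-e_j)$ with $i<j$. The bound (2) does not depend on the sign. Primes will denote derivatives in the direction $e_i-e_j$.

Near this point only the sets $\{l,\dots,k\}$ with $1\le l\le k-1$ can have positive weight. Write $X_l=x_l+\dots+x_k$. The corresponding values of $p_S$ and $\theta_S$ are $p_1=0$, $p_l=X_l/X_{l-1}$ and $\theta_l=\gamma_lh(p_l)$. Put
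$$\lambda_l=X_l|\theta_l'|+|(\theta_lX_l)'|.$$
By (2), the outer winner changes at rate at most
$$\Big(1-\sum_{l\le i}\theta_l\Big)+\Big(1-\sum_{l\le j}\theta_l\Big)+\sum_l\lambda_l.$$
Changes of the inner winner add at most $\sum_{l\le i}\theta_l(1-x_i/X_l)+\sum_{l\le j}\theta_l$. The total is $2-g$, where
$$g=\sum_{l\le i}\theta_l\frac{x_i}{X_l}-\sum_l\lambda_l.$$
We must show that $g\ge3^{-k}$.

Put $u_l=\sum_{m\le l}\theta_mX_l/X_m$. Then $u_1=\gamma_1$ and $u_l=\theta_l+p_lu_{l-1}$. Since $h(p)+3p\ge1$, induction gives $u_l\ge\gamma_l$. Hence the first sum in $g$ is at least $\gamma_ix_i/X_i$.

Next, $X_l'=-1$ for $i<l\le j$, and $X_l'=0$ otherwise. So $\lambda_l=0$ unless $i<l\le j+1$ and $p_l<\frac12$. For such an $l$, write $p=p_l$ and $s=\sqrt{1-2p}$. Then
$$X_l\theta_l'=3\gamma_ls\,\kappa,\qquad \kappa=-pX_l'+p^2X_{l-1}'.$$
If $l\le j$, then $0\le\kappa\le p$, and
$$\lambda_l=\gamma_l\max\{s^3,6s\kappa-s^3\}\le\gamma_l\max\{s^3,3s-4s^3\}\le\gamma_l\min\{1,3s\}.\tag{3}$$
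Here we used $1-3s+4s^3=(1+s)(1-2s)^2$. If $l=j+1$, then $\lambda_l=6\gamma_lsp^2\le\frac32\gamma_ls(1-s^2)\le\gamma_l$. Thus $\lambda_l\le\gamma_l$ for all $l$.

Let $n\ge1$ be least such that $i+n\le k-1$ and $p_{i+n}<\frac12$.

*Case 1: there is no such $n$.* Then every $\lambda_l$ is zero, and $g\ge\gamma_i/(k-i+1)\ge3^{-k}$.

*Case 2: $n=1$.* With $s=\sqrt{1-2p_{i+1}}$ we have $x_i/X_i=(1+s^2)/2$. Apply (3) to $l=i+1$. Since $i\le k-2$,
$$g\ge\gamma_i\Big(\frac{1+s^2}2-\min\Big\{\frac13,s\Big\}-\frac16\Big)\ge\frac{\gamma_i}{18}\ge3^{-k}.$$

*Case 3: $n\ge2$.* Here $X_{i+n}<x_{i+n-1}\le x_i$, so $X_i\le(n+1)x_i$. Since $3(n+1)\le3^n$,
$$g\ge\gamma_i\Big(\frac1{n+1}-\frac32\,3^{-n}\Big)\ge\frac{3^{-i}}{n+1}\ge3^{-k}.\qquad\square$$

To apply the theorem, solve the relaxation with the inner weights multiplied by $2-3^{-k}$, and round the solution. The expected weight of the resulting cut is at most $T(x)+(2-3^{-k})I(x)$ for every embedding $x$, including the integral ones.

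## 4 Rounding with a given denominator

When the denominator is not too large, a different rounding does much better.

**Theorem 5** *For all $k,q\ge2$,*
$$\delta_k(q)\ge\frac1{12k^2}\exp\big(-2\sqrt{\ln q\,\ln 2k}\big).$$

**Proof.** Fix an integer $K\ge2k$. Put $a=\ln 2k/\ln K\le1$ and $\varepsilon=1/(3kK)$. For integers $0\le r\le q$ and $1\le s\le Kq$, define
$$\sigma(r,s)=\begin{cases}\varepsilon(r/q)^a&\text{if }s\le Kr,\\0&\text{otherwise.}\end{cases}$$
For $r\ge1$ put $m(r,s)=\sigma(r,s)-\sigma(r-1,s)\ge0$. Then
$$\sum_rm(r,s)\le\varepsilon,\qquad\sum_sm(r,s)=\varepsilon K\,\frac{r^{1+a}-(r-1)^{1+a}}{q^a}\le2K\varepsilon.$$

We build a finite measure space. It has an atom $(l,p,r,s)$ of mass $m(r,s)$ for each ordered pair of distinct labels $l,p$ and each pair $r,s\ge1$ in the above ranges. It also has one copy of the interval $[0,q]$ for each label.

A vector $n\in\{0,\dots,q\}^k$ labels part of this space. The atom $(l,p,r,s)$ gets label $p$ if $n_p\ge s$. Failing that, it gets label $l$ if $n_l\ge r$. Otherwise it is unlabeled.

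When $n_i$ increases by one, every atom that changes acquires the label $i$. Their total mass is at most $(k-1)(\varepsilon+2K\varepsilon)\le1-\varepsilon$. So the atoms labeled $i$ have mass at most $n_i$. Give the label $i$ also to an initial segment of the $i$th interval, of the length that brings its total mass to $n_i$.

Now draw an infinite sequence of independent points from the normalized space. For $x\in\triangle_k(q)$, let $L(x)$ be the label of the first point that is labeled by $qx$. This rounding is unbiased. Also $qP(x,y)$ is at most the mass of the set on which the two partial labelings differ.

Consider adjacent points, with $qx=b+e_i$ and $qy=b+e_j$. Put $r=b_i+1$ and $s=b_j+1$, and assume that $r\ge s$. In passing from $b$ to $b+e_i$, atoms of some mass $\alpha_i\le1-\varepsilon$ change to the label $i$. Of these, mass $\sigma(b_l,r)$ previously had the label $l$. Thus the $i$th segment grows by $1-\alpha_i$, and for $l\ne i$ the $l$th segment grows by $\sigma(b_l,r)$. The corresponding statements hold for $b+e_j$.

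The atoms $(i,j,r,s)$ and $(j,i,s,r)$ change in both passages. Therefore
$$\begin{aligned}qP(x,y)\le{}&\alpha_i+\alpha_j-m(r,s)-m(s,r)\\&+\big(1-\alpha_i-\sigma(r-1,s)\big)+\big(1-\alpha_j-\sigma(s-1,r)\big)+\sum_{l\ne i,j}|\sigma(b_l,r)-\sigma(b_l,s)|\\ \le{}&2-\sigma(r,s)+\sum_{l\ne i,j}|\sigma(b_l,r)-\sigma(b_l,s)|.\end{aligned}$$
A term of the last sum is zero unless $Kb_l<r$, and then it is at most $K^{-a}\sigma(r,s)=\sigma(r,s)/(2k)$. Since $\sigma(r,s)\ge\varepsilon q^{-a}$, we get
$$\delta_k(q)\ge\frac{q^{-a}}{6kK}.$$
Put $B=\exp\sqrt{\ln q\,\ln2k}$ and choose $K=\max\{2k,\lceil B\rceil\}$. Then $K\le2kB$ and $q^a\le B$, which gives the result. $\square$

## 5 Bad examples

We start with two points that are often separated. We subdivide the segment between them, and thicken it slightly in the directions of $D$ new labels. Counting cells in this strip shows that some shorter segment has larger stretch. The count adapts an injection that Mirzakhani and Vondrák [15] used for Sperner labelings.

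Fix an optimal rounding of $\triangle_k(q)$. Its stretch is at most 2. In this section we multiply all points by $q$, so that they are integer vectors. Let $R(l,N)$ be the largest value of $qP(x,y)/N$ over the pairs
$$x=w+Ne_i,\qquad y=w+Ne_j,\tag{4}$$
where $i,j\in[l]$ are distinct and $w$ is a non-negative integer vector, supported on $[l]$, with sum $q-N$.

**Lemma 6** *Let $l\ge2$, $D\ge1$ and $\tau\ge2$ be integers with $l+D\le k$. Put $n=D\tau^2$, and let $N\le q$ be a positive multiple of $n$. Then*
$$2-R(l+D,N/n)\le\frac2{D+2}\big(2-R(l,N)\big)+\frac6\tau.$$

**Proof.** Let the pair (4) attain $R(l,N)$. Put $m=D\tau\le n-2$ and $u=N/(nq)$. Call $l+1,\dots,l+D$ the *new* labels, and let $J$ consist of these together with $i$ and $j$.

The *height* of a vector $g\in\mathbf Z_+^J$ is the sum of its new coordinates. A vector $g$ with sum $n$ represents the point $w+(N/n)g$. A *cell* is a vector $g\in\mathbf Z_+^J$ with sum $n-1$ and height at most $m$. Its *vertices* are the $D+2$ vectors $g+e_c$ with $c\in J$. Let $H$ be the set of vectors in $\mathbf Z_+^J$ with sum $n-2$ and height at most $m$.

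There are $\Lambda=\binom{m+D}D$ choices for the new coordinates. Each occurs in one more cell than members of $H$. So the number of cells is $|H|+\Lambda$, and it is at most $n\Lambda$.

For a given outcome of the rounding, color the points as follows. A point with a new label has that label as its color. A point with the label $L(x)$ has color $i$. Every other point has color $j$. This is well defined, since almost surely $L(x)$ is not new.

Call a monochromatic cell $g$ of color $c$ *exceptional* if $g_c=0$. Map every other monochromatic cell $g$, of color $c$, to $g-e_c\in H$. This map is injective, because for $c\ne c'$ the cells $f+e_c$ and $f+e_{c'}$ share the vertex $f+e_c+e_{c'}$.

Call $f\in H$ *blocked* if it has height $m$ and $f+e_i+e_j$ has a new color. A blocked vector is not in the image. Indeed, by the bound on heights a preimage would be $f+e_i$ with color $i$, or $f+e_j$ with color $j$. Both of these have $f+e_i+e_j$ as a vertex.

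Let $B$ count the exceptional cells, $U$ the blocked vectors, and $M$ the cells that are not monochromatic. We have shown that
$$M\ge\Lambda-B+U.\tag{5}$$

Almost surely, no exceptional cell has a new color $c$, since its vertex $g+e_i$ would have a label outside its support. There are $\Lambda$ cells with $g_i=0$. In each, the label of $g+e_j$ differs from $L(y)$ with probability at most $2mu$. So this vertex has color $i$ with probability at most $1-P(x,y)+2mu$. Similarly, in each of the $\Lambda$ cells with $g_j=0$, the vertex $g+e_i$ has color $j$ with probability at most $2mu$. Hence
$$\mathbf E B\le\Lambda\big(1-P(x,y)+4mu\big).$$

By unbiasedness, a point of height $m$ has a new label with probability $mu$. Thus
$$\mathbf EU=(n-1-m)\,\frac{\Lambda D}{m+D}\,mu\ \ge\ \Lambda nu\,D\Big(1-\frac{2m}n-\frac Dm\Big).$$

A cell that is not monochromatic has at least $D+1$ pairs of vertices with different labels. Each of its $\binom{D+2}2$ pairs is separated with probability at most $uR'$, where $R'=R(l+D,N/n)$. Therefore $\mathbf EM\le\Lambda nu\,(D+2)R'/2$.

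Take expectations in (5) and divide by $\Lambda nu$. Since $m/n=D/m=1/\tau$, we obtain
$$\frac{D+2}2R'\ \ge\ R(l,N)+D-\frac{3D+4}\tau.$$
This implies the lemma. $\square$

**Theorem 7** *Let $b,D\ge1$ and $\tau\ge2$ be integers. If $k\ge2+bD$ and $q\ge(D\tau^2)^b$, then*
$$\delta_k(q)\le\Big(\frac2{D+2}\Big)^b+\frac{18}\tau.$$

**Proof.** Let $N=(D\tau^2)^b$. Unbiasedness gives $R(2,N)\ge1$. Apply Lemma 6 $b$ times. Since $2/(D+2)\le\frac23$, the accumulated error is at most $18/\tau$. Finally, $R(2+bD,1)\le\rho_k(q)$. $\square$

Adding all the labels at once, with $b=1$, $D=k-2$ and $\tau\to\infty$, recovers the known bound $\delta_k\le2/k$. Adding them one at a time, with $D=1$ and $b=k-2$, gives
$$\delta_k\le(2/3)^{k-2}.\tag{6}$$
For $k=3$ these are the same construction. For every larger $k$ the second is stronger.

**Proof of Theorem 3.** (a) Theorem 4 gives $\delta_k(q)\ge3^{-k}$. Apply Theorem 7 with $D=1$, $b=k-2$ and $\tau=2^{\lceil k/2\rceil}$. It gives $\delta_k(q)\le(2/3)^{k-2}+18\cdot2^{-k/2}$.

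(b) Since $k\le q$, the upper bound on $-\ln\delta_k(q)$ follows from Theorem 5. For the lower bound take
$$D=\lfloor k^{1/4}\rfloor,\qquad b=\big\lfloor\sqrt{\ln q/\ln k}\big\rfloor,\qquad\tau=D^b.$$
Then $1\le b\le\sqrt k$, so $2+bD\le k$ for large $k$. Also $(D\tau^2)^b\le D^{3b^2}\le q$. Theorem 7 gives $\delta_k(q)\le(20/D)^b$. The claim follows because $b\ge\frac12\sqrt{\ln q/\ln k}$. $\square$

## 6 Proof of Theorem 2

By Theorem 4 and (6), only the Fibonacci bound remains. We again add one label at a time, but now keep track of all directions in a face together. The argument uses paired calibrations, in the sense of Lawlor and Morgan [13]; see also [8].

### A sequence of polytopes

Put $y_1=1$, $y_l=F_{l-1}$ for $2\le l\le k-1$, and $y_k=y_{k-1}$. Write $Y_l=y_1+\dots+y_l$. Then $Y_l=F_{l+1}$ for $l<k$, and $Y_k=F_k+F_{k-2}$. Moreover,
$$y_{l-1}\le y_l\le Y_{l-2}\qquad(3\le l\le k).\tag{7}$$
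For $l\ge2$ define the centrally symmetric polytope
$$Q_l=\Big\{z\in\mathbf R^l:\ \sum_iz_i=0,\quad|z_i|\le y_i\text{ for all }i,\quad\tfrac12\|z\|_1\le y_l\Big\}.$$
We regard $\mathbf R^{l-1}$ as a subspace of $\mathbf R^l$.

**Lemma 8** *Let $3\le l\le k$ and $z\in Q_{l-1}$. There is a vector $\zeta$ with $\zeta_l=y_l$ such that $z$, $\zeta$ and $\zeta-z$ all lie in $Q_l$.*

**Proof.** Clearly $z\in Q_l$. Consider the vectors $p\in\mathbf R^{l-1}$ with
$$\max\{-z_i,0\}\le p_i\le y_i-\max\{z_i,0\}\quad\text{for all }i<l.$$
They form a non-empty box. Their coordinate sums fill the interval from $\frac12\|z\|_1$ to $Y_{l-1}-\frac12\|z\|_1$. By (7), one of them has sum $y_l$. Take $\zeta=y_le_l-p$. Both $p_i$ and $p_i+z_i$ lie in $[0,y_i]$, so $\zeta$ and $\zeta-z$ lie in $Q_l$. $\square$

Define weights on pairs of labels by
$$c_{i,k-1}=c_{i,k}=y_i/2\quad(i\le k-2),\qquad c_{k-1,k}=F_{k-2}-F_{k-1}/2\ge0.$$
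All other pairs have weight zero. The total weight is $Y_k/2$.

**Lemma 9** *For $z\in Q_k$ and $\nu\in\mathbf R^k$, we have $z\cdot\nu\le\sum_{i<j}c_{ij}|\nu_i-\nu_j|$.*

**Proof.** By integrating over level sets, we may assume that $\nu$ is the incidence vector of a set $A$. The left side is at most $\min\{y(A),y([k]\setminus A),y_k\}$. The right side equals $y(A)$, $y_k$ or $y([k]\setminus A)$, according as $A$ contains neither, one or both of $k-1$ and $k$. $\square$

### The boundaries between labels

Take a rounding of $\triangle_k$ with stretch $\rho_k$. Let $\chi_a(x)$ be the indicator of the event $L(x)=a$. Let $S_l$ be the relative interior of the face spanned by $e_1,\dots,e_l$, with Lebesgue measure in the coordinates $x_2,\dots,x_l$. The map $x\mapsto\chi_a(x)$ is continuous in $L^1$, so on each $S_l$ it has a version that is jointly measurable in $x$ and the outcome.

Write $\partial_z$ for the distributional derivative in a direction $z$ tangent to $S_l$. By a *density* we mean a smooth, compactly supported probability density. Apply the stretch bound to difference quotients, and use Fatou's lemma and the lower semicontinuity of total variation. It follows that almost surely each $\chi_a$ has bounded variation on $S_l$, and that for every density $w$ on $S_l$,
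$$\mathbf E\int w\cdot\tfrac12\sum_a|\partial_{e_i-e_j}\chi_a|\ \le\ \rho_k.\tag{8}$$

We use the structure theorem for finite partitions into sets of finite perimeter [1, Theorems 3.59 and 4.17]. It says that almost every point of their reduced boundaries lies on the boundary of exactly two of the sets, which have opposite normals there. Thus there are a non-negative measure $\sigma$, measurable labels $a(x)\ne b(x)$, and a measurable normal $\nu(x)$, such that for all tangent vectors $\xi_1,\dots,\xi_l$,
$$\sum_c\partial_{\xi_c}\chi_c=\big((\xi_{a(x)}-\xi_{b(x)})\cdot\nu(x)\big)\,\sigma.\tag{9}$$

Define the random measure $\mu_l=(\max_{z\in Q_l}z\cdot\nu)\,\sigma$ on $S_l$. By (9),
$$\sum_c\partial_{\xi_c}\chi_c\le\mu_l\quad\text{whenever all the differences }\xi_a-\xi_b\text{ lie in }Q_l.\tag{10}$$
Also by (9), $\mu_l$ is the least upper bound of the finitely many measures $\partial_z\chi_a$, where $a\in[l]$ and $z$ is a vertex of $Q_l$. Consequently, for a density $w$,
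$$\int w\,d\mu_l=\sup_\varphi\sum_{a,z}\int w\,\varphi_{a,z}\,\partial_z\chi_a,\tag{11}$$
where $\varphi=(\varphi_{a,z})$ ranges over the smooth partitions of unity. A fixed countable family, uniformly dense on the support of $w$, suffices here.

Let $M_l$ be the supremum of $\mathbf E\int w\,d\mu_l$ over all densities $w$ on $S_l$. It is finite by (8).

**Lemma 10** *We have $M_2\ge1$, and $M_l\ge M_{l-1}+y_l$ for $3\le l\le k$.*

**Proof.** The first claim holds because $\mu_2\ge\partial_{e_2-e_1}\chi_2$ and $\mathbf E\chi_2(x)=x_2$.

For the second, fix $\varepsilon>0$. By (11) and monotone convergence, there are a density $w$ on $S_{l-1}$ and a random partition of unity $\varphi$, taking finitely many values, such that
$$\mathbf E\sum_{a,z}\int_{S_{l-1}}w\,\varphi_{a,z}\,\partial_z\chi_a\ \ge\ M_{l-1}-\varepsilon.\tag{12}$$
Write the points of $S_l$ as $x+s(e_l-e_1)$ with $x\in S_{l-1}$. Let $\psi$ be a density on $(0,\eta)$. For small $\eta$, the product $w(x)\psi(s)$ is a density on $S_l$.

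For each vertex $z$ of $Q_{l-1}$, take $\zeta$ from Lemma 8. Write it as $y_l(e_l-e_1)+\bar z$, where $\bar z$ is tangent to $S_{l-1}$. For $a<l$, apply (10) with $\xi_a=z$, $\xi_l=\zeta$, and all other vectors zero. Integrate against $w\psi\varphi_{a,z}$ and sum over $a$ and $z$. This gives
$$\int w\psi\,d\mu_l\ \ge\ \sum_{a,z}\int w\psi\,\varphi_{a,z}\,(\partial_z\chi_a+\partial_{\bar z}\chi_l)\ +\ y_l\int w\psi\,\partial_{e_l-e_1}\chi_l.$$
In the last term the test function is not random, and $\mathbf E\chi_l=s$. So this term has expectation $y_l$.

In the other terms, integrate by parts. The directions $z$ and $\bar z$ are tangent to $S_{l-1}$, so the derivatives fall only on $w\varphi_{a,z}$. They are bounded independently of $\eta$ and of the outcome. The label of $x+s(e_l-e_1)$ differs from $L(x)$ with probability at most $2\eta$. Replacing it by $L(x)$ therefore changes the expectation by $O(\eta)$. After this replacement $\chi_l$ vanishes, and what remains is the left side of (12).

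Hence $M_l\ge M_{l-1}+y_l-\varepsilon-O(\eta)$. Let $\eta$ and then $\varepsilon$ tend to zero. $\square$

Lemma 10 gives $M_k\ge Y_k-1$. On the other hand, (9) shows that $|\nu_i-\nu_j|\,\sigma=\frac12\sum_a|\partial_{e_i-e_j}\chi_a|$. So Lemma 9 and (8) give $M_k\le\rho_kY_k/2$. Therefore
$$\rho_k\ge2-\frac2{Y_k}=2-\frac2{F_k+F_{k-2}},$$
and Theorem 2 is proved. $\square$

## 7 Concluding Remarks

Bavarian et al. [3] allow two players to use different unbiased roundings, and promise that their distributions are within distance $\eta$. Let $\epsilon_k(\eta)$ be the least worst-case probability of disagreement on $k$ points. Then $\epsilon_k(\eta)/\eta\to\rho_k$ as $\eta\to0$, so Theorem 2 applies to that model at small distances. Indeed, $\epsilon_k(\eta)\le\rho_k\eta$ is immediate. For the converse, divide a segment of length $1/q$ into an even number of steps of length at most $\eta$, and alternate between the players. This gives $\rho_k(q)\le(1+2q\eta)\,\epsilon_k(\eta)/\eta$.

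We have not determined the base of the exponential. Theorem 2 places all limit points of $\delta_k^{1/k}$ between $\frac13$ and $(\sqrt5-1)/2$. The first unknown value is $\rho_4$, which lies between $\frac{14}9$ and the bound $\frac53$ of [14].

Our lower bounds rely on the fact that an unbiased rounding must sometimes choose a label whose coordinate is very small. A rounding that is allowed some loss on the terminal edges may ignore such labels. For this reason the arguments do not carry over directly to the ordinary integrality ratio, which remains unknown for every $k>3$.
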